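# Limits to Confidence Bands for the Extremogram When the Threshold Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis, Mikosch and Cribben showed that the stationary bootstrap gives asymptotically correct confidence bands for the pre-asymptotic extremogram, with no condition on the bias. Their theorems treat the threshold, the $(1-1/m)$-quantile, as known. We show that no method can match this result when the quantile is unknown. Consider finitely dependent, non-degenerate, regularly varying series whose pre-asymptotic extremogram is within $O(m^{-\tau})$ of its limit. Intervals of length $O_P(\sqrt{m/n})$ whose coverage tends to a given level in $(1/2,1)$ for each such series exist if and only if $n/m^{1+2\tau}\to0$, that is, exactly when the bias bound is negligible anyway. We also determine when the bootstrap that re-estimates the quantile is consistent for a given non-degenerate mixing series. For the cross-extremogram, its percentile band can have limiting coverage zero even for a 1-dependent max-stable series.

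## 1. Introduction

A plot of the sample extremogram says little about the persistence of extremes unless it comes with confidence bands. Let $(X_t)$ be a non-negative strictly stationary time series with $(1-1/m)$-quantile $a_m$, and fix a lag $h\ge1$. The *pre-asymptotic extremogram* (PA-extremogram) and the *extremogram* of Davis and Mikosch [4] for the upper tail are
$$
\rho_m=P(X_h>a_m\mid X_0>a_m),\qquad \rho=\lim_{m\to\infty}\rho_m .
$$
For a sample of size $n$ one takes $m=m_n\to\infty$ with $k=n/m\to\infty$.

Davis, Mikosch and Cribben [5] used the stationary bootstrap to obtain bands for $\rho_m$ with asymptotically exact coverage and length $O_P(k^{-1/2})$. Because the target is $\rho_m$, they need no assumption on the bias $\rho_m-\rho$. However, their theorems use the true quantile $a_m$, while their data analyses use an empirical one. This raises three questions.

(i) Do the bands remain correct at an empirical quantile?

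(ii) If they do not, can another method replace them?

(iii) How far can their coverage fall?

The closest earlier result is due to Drees [7, Corollary 3.6]. He showed that estimating $a_m$ does not change the limit law if the bias has a second-order expansion with an extended regularly varying rate of size $O(k^{-1/2})$. Drees and Knežević [8] obtained an analogous result for the spectral tail process under a bias of size $o(k^{-1/2})$. For iid vectors, Bücher and Dette [1] validated bootstraps of the tail copula under negligible bias and differentiability. All of these are sufficient conditions for particular procedures. Scheffel, Oesting and Stupfler [17] found that random and deterministic thresholds can give different limits under long memory.

Our main result is a lower bound for all procedures, and it holds already for $h$-dependent series. Suppose that the bias is known only to be $O(m^{-\tau})$, where $\tau=0$ means no information. If $\sqrt k\,m^{-\tau}\not\to0$, then:

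- no intervals of length $O_P(k^{-1/2})$ have exact asymptotic coverage, at a level in $(1/2,1)$, throughout this class;
- conservative intervals must, for some series, be longer than those of [5] by an arbitrarily large factor;
- no method consistently estimates the law of the sample extremogram throughout the class.

If $\sqrt k\,m^{-\tau}\to0$, the bands of [5] remain correct. Over these classes, centering at the PA-extremogram therefore allows no thresholds beyond those at which one could center at $\rho$.

The proof uses tail perturbations in the manner of Hall and Welsh [12] and an analytic continuation argument in the spirit of Hirano and Porter [13]. The impossibility results in [13], and those of Sasaki and Wang [16] for tail indices, concern procedures required to work uniformly in a neighborhood of a model. We require only convergence for each fixed series, which is the notion used in [5]. To get there we place perturbations at infinitely many levels of one series, by a gliding hump argument.

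The resulting series depends on the procedure and on $(m_n)$, and the failure occurs along a subsequence. For the bootstrap that re-estimates the quantile, some such tuning is unavoidable. Given a non-degenerate finitely dependent series and $m=n^\lambda$, we show that for almost every $\lambda$ this bootstrap is consistent along a set of sample sizes of logarithmic density one.

Section 2 introduces the function that governs the effect of the empirical quantile. Section 3 states the main results, and Section 4 gives examples. Section 5 treats the cross-extremogram and return times. Proofs are collected in the Appendix.

## 2. Brief Interlude into the Local Shape of the PA-Extremogram

Throughout, $(X_t)$ is non-negative and strictly stationary, with a continuous marginal distribution function $F$ and regularly varying finite-dimensional distributions. The numbers $m$ and $k$ need not be integers. Put
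$$
U_t=1-F(X_t),\qquad C(v)=P(U_0<v,\ U_h<v),
$$
so that $\rho_m=mC(1/m)$. The function $C$ is non-decreasing and 2-Lipschitz.

An empirical quantile misses the level $1/m$ by a relative amount of order $k^{-1/2}$. We therefore magnify $C$ at this scale:
$$
\pi_n(x)=\frac{1+x/\sqrt k}{m},\qquad g_n(x)=m\sqrt k\,\big[C(\pi_n(x))-C(1/m)\big].\tag{2.1}
$$
We have $g_n(0)=0$ and $0\le g_n'\le2$. Hence every subsequence has a further subsequence along which $g_n$ converges locally uniformly. Regular variation gives $C(v)/v\to\rho$, but it does not force the limit to be $x\mapsto\rho x$, or even to be linear.

## 3. The Bootstrapped Sample Extremogram at an Empirical Quantile

### 3.1. Stationary bootstrap

We observe $X_1,\dots,X_{n+h}$. Define
$$
J(u)=\sum_{t=1}^n1_{\{X_t>u,\,X_{t+h}>u\}},\qquad N(u)=\sum_{t=1}^n1_{\{X_t>u\}},\qquad \hat a=\inf\{u:N(u)\le k\},
$$
$$
\hat\rho=J(\hat a)/N(\hat a),\qquad T_n=\sqrt k\,(\hat\rho-\rho_m),
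$$
with $0/0=0$. We apply the stationary bootstrap [15] to the pairs $(X_t,X_{t+h})$, $t\le n$. It concatenates circular blocks with independent uniform starting points and independent geometric lengths of mean $1/p$, and keeps the first $n$ pairs. Stars denote resampled quantities, and $P^*$ is probability given the data. As in [5], we assume that $p\to0$ and $np^2/m\to\infty$.

There are two ways to treat the threshold. The *frozen* bootstrap uses $\hat\rho^*=J^*(\hat a)/N^*(\hat a)$. The *refitted* bootstrap uses $\hat\rho^*=J^*(\hat a^*)/N^*(\hat a^*)$. In either case put $T_n^*=\sqrt k(\hat\rho^*-\hat\rho)$. We call the bootstrap *consistent* if
$$
\sup_x|P^*(T_n^*\le x)-P(T_n\le x)|\xrightarrow{P}0 .
$$
Let $t^*_\delta$ be the $\delta$-quantile of $T_n^*$ under $P^*$. The *percentile* and *basic* bands of nominal level $1-2\delta$ are, respectively,
$$
\hat\rho+k^{-1/2}\,[\,t^*_\delta,\ t^*_{1-\delta}\,]\qquad\text{and}\qquad\hat\rho-k^{-1/2}\,[\,t^*_\delta,\ t^*_{1-\delta}\,].
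$$
Both are displayed in [5, Section 4], where the basic band serves as the confidence interval.

We use two conditions. The first is taken from [4].

**(M)** The series is strongly mixing with coefficients $\alpha_j$. For some $r_n\to\infty$ with $r_n=o(m)$, and all $\epsilon>0$,
$$
m\sum_{j\ge r_n}\alpha_j\to0,\qquad \lim_{l\to\infty}\limsup_{n\to\infty}\ m\sum_{j=l}^{r_n}P(X_0>\epsilon a_m,\ X_j>\epsilon a_m)=0 .
$$

Let $\iota_t$ be the vector of the two indicators summed in $J(a_m)$ and $N(a_m)$, and put
$$
W_n=\frac1{\sqrt k}\sum_{t=1}^n(\iota_t-E\iota_t),\qquad W_n^*=\frac1{\sqrt k}\sum_{t=1}^n(\iota_t^*-\iota_t),\qquad \Sigma=\sum_{j\in\mathbb Z}\lim_{m\to\infty}mE[\iota_0\iota_j^{\top}].\tag{3.1}
$$
Under (M), $\Sigma$ is the limiting covariance matrix of $W_n$; see [4, Section 3].

**(B)** $W_n\xrightarrow{d}W\sim N(0,\Sigma)$, and the conditional law of $W_n^*$ converges weakly to $N(0,\Sigma)$ in probability.

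Condition (B) says that the known-threshold theory applies. Both conditions hold, for every $(m_n)$, if the series is finitely dependent and $\rho>0$. Indeed, (M) is then immediate. The first half of (B) follows from the Lindeberg theorem for arrays with a fixed range of dependence [14]. The second half is established in [5, Theorem 3.1 and the proof of Theorem 3.2].

By (B) and the delta method, the bands computed at the true $a_m$ have exact asymptotic coverage whenever
$$
\sigma^2=\operatorname{var}(W_1-\rho W_2)>0 .
$$
Their length is asymptotic to $2\Phi^{-1}(1-\delta)\,\sigma/\sqrt k$.

### 3.2. Main results

For $\tau\ge0$, let $\mathcal P_\tau$ be the class of $h$-dependent series as in Section 2 for which $\Sigma$ is non-singular and
$$
\rho_m-\rho=O(m^{-\tau})\qquad\text{as } m\to\infty\text{ through the reals}.
$$
For $\tau=0$ the last requirement is void. With $a_m$ known, the bands of [5] are correct on all of $\mathcal P_0$, for every $(m_n)$.

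An *interval procedure* is any sequence of intervals $I_n$ computed from $X_1,\dots,X_{n+h}$, possibly with additional independent randomization. It may depend on $\tau$ and $(m_n)$. We write $|I_n|$ for the length.

**Theorem 3.1.** *Let $\tau\ge0$, $0<\beta<1/2$, $m=m_n\to\infty$ and $k=n/m\to\infty$.*

*(1) Suppose that $n/m^{1+2\tau}\to0$. For every series in $\mathcal P_\tau$, $T_n\xrightarrow{d}N(0,\sigma^2)$ and both bootstraps are consistent. All four bands have the same limiting coverage and scaled length as with known $a_m$.*

*(2) Suppose that $n/m^{1+2\tau}\not\to0$, as is always the case for $\tau=0$. Let $(I_n)$ be any interval procedure.*

*(a) If $P(\rho_m\in I_n)\to1-\beta$ for each series in $\mathcal P_\tau$, then there is a series in $\mathcal P_\tau$ for which*
$$
\limsup_{n\to\infty}P\big(\sqrt k\,|I_n|>M\big)\ge1-2\beta\qquad\text{for every }M<\infty .
$$

*(b) If $\liminf_nP(\rho_m\in I_n)\ge1-\beta$ for each series in $\mathcal P_\tau$, then for all $M<\infty$ and $\epsilon\in(0,1)$ there is a series in $\mathcal P_\tau$ for which*
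$$
\limsup_{n\to\infty}P\big(\sqrt k\,|I_n|>M\sigma\big)\ge1-2\beta-\epsilon .
$$

*(c) No data-based distribution functions $\hat F_n$ satisfy $\sup_x|\hat F_n(x)-P(T_n\le x)|\xrightarrow{P}0$ for each series in $\mathcal P_\tau$.*

Part (2c) covers subsampling, multiplier methods and resamples of reduced size, with any data-driven tuning. The boundary case $n\asymp m^{1+2\tau}$ belongs to part (2). Thus the expansion assumed in [7] cannot be replaced by a bound of the same order.

Conservative intervals of length $O_P(k^{-1/2})$ do exist, as noted after Proposition 3.2. Part (2b) shows what they cost.

### 3.3. Consistency for a given series

Put $\Psi_n(w)=w_1+g_n(-w_2)$ for $w\in\mathbb R^2$, and let $W'$ be an independent copy of $W$. Remainders $o_P(1)$ refer to the joint law of the data and the resampling.

**Proposition 3.2.** *Assume (M) and (B). Then $T_n=\Psi_n(W_n)+o_P(1)$, and*
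$$
T_n^*=\begin{cases}W^*_{n1}-\rho W^*_{n2}+o_P(1)&\text{(frozen)},\\[1mm] \Psi_n(W_n+W_n^*)-\Psi_n(W_n)+o_P(1)&\text{(refitted)}.\end{cases}
$$
*Suppose that $g_n\to g$ along a subsequence. Put $\Psi(w)=w_1+g(-w_2)$, and let $\nu_w$ be the law of $\Psi(w+W')-\Psi(w)$. Along this subsequence, $T_n$ and the conditional law of the refitted $T_n^*$ converge jointly in distribution to $(\Psi(W),\nu_W)$.*

If $\Sigma$ is non-singular, all these limit laws have positive densities, because $W_1$ is a non-degenerate normal variable given $W_2$.

Since $|\Psi_n(w)|\le|w_1|+2|w_2|$, the bootstrap quantiles of $|W_{n1}^*|+2|W_{n2}^*|$ give conservative bands of length $O_P(k^{-1/2})$ on all of $\mathcal P_0$. By (6.1) below, $W_n^*$ may be computed at $\hat a$ for this purpose.

**Theorem 3.3.** *Assume (M) and (B), with $\Sigma$ non-singular. The refitted bootstrap is consistent if and only if*
$$
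g_n(x)-x\,g_n(1)\to0\qquad\text{for all }x\in\mathbb R .\tag{3.2}
$$
*If $g_n(x)\to\rho x$ for all $x$, then $T_n\xrightarrow{d}N(0,\sigma^2)$ and the frozen bootstrap is consistent too. The same statements hold along subsequences.*

For a fixed directionally differentiable functional, linearity is known to characterize bootstrap consistency; see Dümbgen [9] and Fang and Santos [10]. Here $g_n$ need not converge. Note that if $C'(v)\to\rho$ as $v\downarrow0$, then $g_n(x)\to\rho x$ however large the bias is.

Condition (3.2) holds for most thresholds without any smoothness. A set $S\subset\mathbb N$ has *logarithmic density one* if $\sum_{n\le N,\,n\in S}1/n\sim\log N$.

**Theorem 3.4.** *Fix a series as in Section 2. For Lebesgue-almost every $\lambda\in(0,1)$ there is a set $S$ of logarithmic density one such that (3.2) holds along $S$ for $m_n=n^\lambda$. If (M) and (B) hold for this $(m_n)$ and $\Sigma$ is non-singular, the refitted bootstrap is consistent along $S$.*

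Example 4.3 shows that the frozen bootstrap does not have this property.

## 4. Examples of Incorrect Coverage

Our univariate examples, including those behind Theorem 3.1, have the form
$$
X_t=\max(V_t,Z_t,Z_{t-h}),\tag{4.1}
$$
where $(Z_t)$ and $(V_t)$ are independent iid sequences with distribution functions $G$ and $H$. We prescribe
$$
v(u)=P(X_0>u),\qquad c(u)=P(X_0>u,\ X_h>u),\qquad u\ge u_0>0 .
$$
Solving $G^2H=1-v$ and $G^3H^2=1-2v+c$ gives
$$
G=\frac{(1-v)^2}{1-2v+c},\qquad H=\frac{(1-2v+c)^2}{(1-v)^3}.\tag{4.2}
$$
On $[0,u_0]$ we let $G$ and $H$ increase linearly from $0$.

Fix $\eta\in(0,1/8]$. Call $(v,c)$ *admissible* if both functions are locally Lipschitz and tend to zero at infinity, and
$$
v'<0\ \text{ a.e.},\qquad \eta/2\le c'/v'\le2/5\ \text{ a.e.},\qquad v(u_0)\le v_\eta .
$$
Here $v_\eta\in(0,\eta]$ is a sufficiently small constant.

**Lemma 4.1.** *For an admissible pair, (4.2) defines absolutely continuous distribution functions with $G'\ge|c'|/2$ and $H'\ge|v'|/10$ a.e. on $[u_0,\infty)$. If also $uv(u)\to b\in(0,\infty)$ and $c(u)/v(u)\to\rho$, then (4.1) belongs to $\mathcal P_0$, with*
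$$
\Sigma=\begin{pmatrix}\rho&2\rho\\2\rho&1+2\rho\end{pmatrix},\qquad\sigma^2=\rho(1-\rho)(1-2\rho).
$$

When $n/m^{1+2\tau}\not\to0$, we fix an infinite set $\mathcal N$ and a constant $K_0$ such that
$$
k^{-1/2}\le K_0\,m^{-\tau},\qquad n\in\mathcal N .\tag{4.3}
$$

**Example 4.2 (coverage near zero).** Suppose that $n/m^{1+2\tau}\not\to0$, and let $\epsilon>0$. We construct a series in $\mathcal P_\tau$ for which both frozen bands and the refitted basic band have coverage below $\epsilon$ along a subsequence.

Fix $w\in(0,1)$ and $\rho=\eta$. Choose large $n_j\in\mathcal N$ with $k_{n_j}\ge4$ and $m_{n_{j+1}}\ge4m_{n_j}$. Put $v(u)=1/u$ and $c(u)=C(1/u)$. Here $C(0)=0$, $C'=1/4$ on the disjoint intervals $[\pi_{n_j}(-w),\pi_{n_j}(w)]$, and $C'=\rho$ elsewhere. Then
$$
0\le C(y)-\rho y\le\sum_{j:\ 2m_{n_j}y\ge1}k_{n_j}^{-1/2}\,m_{n_j}^{-1}.
$$
The right side is both $o(y)$ and $O(y^{1+\tau})$, so the series is in $\mathcal P_\tau$. Along $(n_j)$,
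$$
g_n(x)\to\rho x+(\tfrac14-\rho)[x]_w,\qquad [x]_w=\max(-w,\min(x,w)).
$$

Write $W=(\sqrt\rho\,\zeta_1,\ 2\sqrt\rho\,\zeta_1+\sqrt{1-2\rho}\,\zeta_2)$ with independent standard normal $\zeta_i$, and let $\rho\downarrow0$. Then $\Psi(W)\to-[\zeta_2]_w/4$, which is a.s. non-zero, while $\sigma\to0$. So the limiting coverage of the frozen bands tends to zero.

The limiting coverage of the refitted basic band is at most the probability that
$$
P\big(\Psi(W+W')\le2\Psi(W)\mid W\big)\in[\delta,1-\delta].
$$
On $\{|\zeta_2|>w\}$ we have $2\Psi(W)\to\pm w/2$, whereas the limit of $\Psi(W+W')$ lies in $[-w/4,w/4]$. The conditional probability therefore tends to $0$ or $1$ on this event. The coverage is thus at most $P(|\zeta_2|\le w)+o(1)$, and it remains to take first $w$ and then $\rho$ small.

**Example 4.3 (the frozen bootstrap at polynomial thresholds).** Take $v(u)=1/u$ and $c(u)=C(1/u)$ with
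$$
C'(e^{-\theta})=\tfrac14+\tfrac18\operatorname{sign}\sin(\theta^2).
$$
The oscillations average out, so $C(y)/y\to1/4$ and the series is in $\mathcal P_0$.

Let $m=n^\lambda$ for any $\lambda\in(0,1)$. Outside a set of $n$ with $\sum1/n<\infty$, the point $\log m$ is at distance more than $k^{-1/4}$ from every zero of $\sin(\theta^2)$. For these $n$, the possible limits of $g_n(x)$ are $x/8$ and $3x/8$. The corresponding limit variances of $T_n$ are $19/128$ and $11/128$, whereas the frozen bootstrap gives $12/128$. It is therefore inconsistent along every set of positive logarithmic density.

## 5. Further Extensions

### 5.1. Cross-extremogram for bivariate time series

With two empirical quantiles, failure requires neither oscillation nor a subsequence. Let $(X_t,Y_t)$ be strictly stationary with continuous margins. The statistics depend only on ranks, so we take unit Fréchet margins. As in [5, Section 5.1], we assume joint regular variation.

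Fix $h\ge0$ and let $\rho_m=P(Y_h>a_m\mid X_0>a_m)$. We resample the pairs $(X_t,Y_{t+h})$. Each coordinate has its own empirical quantile, refitted in every resample. Condition (M) now refers to $\max(X_t,Y_t)$. Condition (B) refers to the joint count and the two marginal counts, with limit $(W_J,W_X,W_Y)$.

Let $C(v,v')=P(1-F(X_0)<v,\ 1-F(Y_h)<v')$. The tail copula $R(x,y)=\lim_m mC(x/m,y/m)$ is concave and homogeneous of degree one, and $R(1,1)=\rho$. Let $0\le\rho_+\le\rho_-\le\rho$ be the right and left derivatives of $R(\cdot,1)$ at $1$. We exclude the effects of Section 4 by assuming that, for all $x,y$,
$$
m\sqrt k\,\big[C(\pi_n(x),\pi_n(y))-C(1/m,1/m)\big]\to\rho y+\min_\pm\{\rho_\pm(x-y)\}.\tag{5.1}
$$
The right side is the directional derivative of $R$ at $(1,1)$. Hence (5.1) holds if $mC(x/m,y/m)-R(x,y)=o(k^{-1/2})$ uniformly near $(1,1)$. Put
$$
S_\pm=W_J-\rho_\pm W_X-(\rho-\rho_\pm)W_Y .
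$$

**Theorem 5.1.** *Assume (M), (B), (5.1) and $\operatorname{var}S_\pm>0$. Then $T_n\xrightarrow{d}\min(S_+,S_-)$. Consider the refitted bands of nominal level $1-2\delta$, where $0<\delta<1/2$.*

*(1) There is a finitely dependent max-stable series that satisfies these assumptions for every $(m_n)$, and for which the coverage of the percentile band tends to zero. For $h=0$ it is 1-dependent.*

*(2) Suppose that the extremogram of at least one component series vanishes at all non-zero lags. Then the percentile band satisfies*
$$
\limsup_nP(\text{band lies above }\rho_m)\le\delta,\qquad\limsup_nP(\text{band lies below }\rho_m)\le\delta\,(1+\log(1/\delta)).
$$
*The second bound is attained by a finitely dependent max-stable series.*

*(3) The basic band has lower limiting coverage at least $1-3\delta$, with or without the assumption in (2).*

Non-Gaussian limits for non-differentiable tail copulas are known in the iid case [2]. The point here is the effect of serial clustering on coverage. It can raise a nominal one-sided error of $2.5\%$ to $100\%$. If one component is free of extremal clustering, which is the aim of the devolatilization in [5], the exact worst case is $11.7\%$.

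### 5.2. The extremogram of return times

In the model (4.1), the subseries indexed by different residues modulo $h$ are independent. Hence
$$
P(X_1\le a_m,\dots,X_{h-1}\le a_m,\ X_h>a_m\mid X_0>a_m)=(1-1/m)^{h-1}\rho_m .
$$
The proof of Theorem 3.1(2) uses only series of this form, and the factor is known and tends to one. Parts (2a) and (2b) therefore hold also for the pre-asymptotic return times extremogram.

## 6. Appendix: Proofs

### 6.1. Proofs of Proposition 3.2 and Theorem 3.3

**Lemma 6.1.** *Assume (M). Let $\xi_t=f_n(X_t,X_{t+h})\in\{0,1\}$ vanish unless $X_t>a_m/2$, and suppose that $mE\xi_0\to0$. Then $\sum_{t\le n}(\xi_t-E\xi_0)$ and $\sum_{t\le n}(\xi_t^*-E\xi_0)$ have second moments $o(k)$.*

*Proof.* For $l\le j\le r_n$,
$$
|\operatorname{cov}(\xi_0,\xi_j)|\le P(X_0>a_m/2,\ X_j>a_m/2)+(E\xi_0)^2 .
$$
For $j\ge r_n+h$ the covariance is bounded by $\alpha_{j-h}$. For the at most $l+h$ remaining lags $j\ge0$ it is bounded by $E\xi_0$. Letting $n\to\infty$ and then $l\to\infty$ gives $m\sum_j|\operatorname{cov}(\xi_0,\xi_j)|\to0$. This proves the first claim.

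Let $\omega_t$ be the number of times the $t$-th pair is drawn. Condition on the block lengths, with the last one truncated so that they sum to $n$. The blocks then cover $t$ independently, each at most once, with probabilities summing to one. Hence $E\omega_t^2\le2$. The weights are independent of the data, so
$$
E\Big(\sum_t\omega_t(\xi_t-E\xi_0)\Big)^2\le2n\sum_{j\in\mathbb Z}|\operatorname{cov}(\xi_0,\xi_j)|=o(k).\qquad\square
$$

*Proof of Proposition 3.2.* Let $u_n(x)=a_{1/\pi_n(x)}$. By regular variation, $u_n(x)/a_m\to1$. Apply Lemma 6.1 to the absolute differences of the indicators at $u_n(x)$ and at $a_m$. For fixed $x$ this gives
$$
\begin{aligned}
k^{-1/2}\big[(J,N)(u_n(x))-(k\rho_m,k)\big]&=W_n+(g_n(x),x)+o_P(1),\\
k^{-1/2}\big[(J^*,N^*)(u_n(x))-(k\rho_m,k)\big]&=W_n+W_n^*+(g_n(x),x)+o_P(1).
\end{aligned}\tag{6.1}
$$
The left sides are monotone in $x$, and $g_n$ is 2-Lipschitz. So (6.1) holds uniformly on compact sets.

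We now use the sandwich argument of Ghosh [11]. With $x_\pm=-W_{n2}\pm\epsilon$, we have $N(u_n(x_-))<k<N(u_n(x_+))$ with probability tending to one. On this event, $u_n(x_+)\le\hat a\le u_n(x_-)$. By monotonicity, and since $\epsilon$ is arbitrary, the four counts at $\hat a$ are given by (6.1) with $x=-W_{n2}$. In the same way, the counts at $\hat a^*$ are given by (6.1) with $x=-W_{n2}-W^*_{n2}$. Taking ratios yields the three expansions.

By Markov's inequality, the remainders are also negligible under $P^*$, in probability. The last assertion now follows from (B) and the extended continuous mapping theorem. $\square$

*Proof of Theorem 3.3.* It suffices to consider subsequences along which $g_n\to g$. Condition (3.2) says that every such $g$ is linear. If $g$ is linear, then $\nu_w$ is the law of $\Psi(W)$ for all $w$. This law is continuous, so consistency follows. If $g(x)=\rho x$, the frozen bootstrap has the same limit.

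Conversely, consistency forces $\nu_w$ to be the law of $\Psi(W)$ for almost all $w$. Let $\varphi$ be the density of $W_2$. Comparing means shows that $g*\varphi-g$ is constant. Hence $g'=g'*\varphi^{*j}$ a.e. for all $j$. The derivative of the right side is bounded by $2\|(\varphi^{*j})'\|_1=O(j^{-1/2})$. So $g'$ is constant. $\square$

### 6.2. Proof of Lemma 4.1

As functions of $(v,c)$, the right sides of (4.2) are analytic near the origin, with linear parts $1-c$ and $1-v+2c$. Admissibility gives $0\le c\le v$. By the chain rule,
$$
G'=|v'|\,\big(c'/v'+O(v)\big),\qquad H'=|v'|\,\big(1-2c'/v'+O(v)\big),
$$
with absolute constants. This proves the first assertion for small $v_\eta$.

Under the additional assumptions, $1-G(u)\sim\rho b/u$ and $1-H(u)\sim(1-2\rho)b/u$. Every finite stretch of (4.1) is a max-linear image of finitely many independent variables with these tails. It is therefore regularly varying, and only a single large variable contributes to the limits in (3.1).

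A large $Z_t$ adds $(1,2)$ to $(J,N)$, and a large $V_t$ adds $(0,1)$. Thus
$$
\Sigma=\rho\,(1,2)^\top(1,2)+(1-2\rho)\,(0,1)^\top(0,1).
$$
Its determinant is $\rho(1-2\rho)>0$. $\square$

### 6.3. Proof of Theorem 3.1

In $\mathcal P_\tau$ we have $C(y)=\rho y+O(y^{1+\tau})$, and hence $g_n(x)=\rho x+O(\sqrt k\,m^{-\tau})$. Part (1) follows from Theorem 3.3. For part (2), we first perturb the tail at one level and then iterate.

**One perturbation.** Call an admissible pair *plain* if $v(u)=b/u$ and $c(u)=\rho v(u)$ for all large $u$, where $b\in(1,2)$ and $\rho\in(\eta,2\eta)$. We use two continuous piecewise linear functions:

- $\chi$ equals $0$ on $(-\infty,1/2]$, equals $1$ on $[1,\infty)$, and is linear in between;
- $s$ vanishes outside $[0,1+1/\eta]$, equals $-y/10$ for $y\in[0,1]$, and is linear on $[1,1+1/\eta]$.

Fix a plain pair and numbers $\kappa\in[0,\eta]$ and $L,Q\ge1$. Put
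$$
\ell=k^{-1/2},\qquad \bar a=bm,\qquad \bar\chi(u)=\chi(Qu/\bar a),\qquad \bar s(u)=s\big((u/\bar a-1)/\ell\big).
$$
For complex $z$ with $|z|<2L$, define
$$
v_z=v\,(1+\ell z\bar\chi),\qquad c_z=v_z\,\big(c/v+\ell\kappa z\bar\chi+\ell\bar s\big).\tag{6.2}
$$
This pair agrees with $(v,c)$ for $u\le\bar a/(2Q)$. The bump $\bar s$ stays in place as $z$ varies, while the true quantile moves across it.

**Lemma 6.2.** *The following hold for all sufficiently large $n$.*

*(1) For each $z\in[0,L]$ the pair $(v_z,c_z)$ is plain, with constants $b(1+\ell z)$ and $\rho+\ell\kappa z$. The function $\bar s$ vanishes outside $[\bar a,2\bar a]$. Under the corresponding law $P_z$,*
$$
a_m=\bar a(1+\ell z)\le2\bar a,\qquad\rho_m=\rho+\ell\,(\kappa z+s(z)).\tag{6.3}
$$

*(2) Let $E$ be an event determined by $X_1,\dots,X_{n+h}$ and independent randomization. Then $z\mapsto P_z(E)$ extends to an analytic function on $\{|z|<2L\}$. It is bounded by a constant $\Lambda(L,Q)\ge1$ that depends only on $L$ and $Q$.*

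*Proof.* Take $n$ so large that $v=b/u$ and $c=\rho v$ on $[\bar a/(2Q),\infty)$. We work on this half-line, where $v=u|v'|$ and $u|\bar\chi'|\le2$. On the support of $\bar s$ we have $u/\bar a=1+O(\ell)$. Differentiating (6.2) gives, uniformly in $u$ and $z$,
$$
v_z'=v'\,(1+O(\ell)),\qquad c_z'/v_z'=\rho-s'\big((u/\bar a-1)/\ell\big)+O(\ell).
$$
Since $s'\in\{0,-1/10,\eta/10\}$, the main term of the ratio lies in $[0.9\eta,\,0.35]$. This proves admissibility. The rest of (1) follows by substitution, since $\bar\chi=1$ on $[\bar a,\infty)$.

For (2), let $K$ denote constants depending only on $L$. We have
$$
v_z-v=\ell z\bar\chi v,\qquad c_z-c_0=\ell z\bar\chi c_0+\ell\kappa z\bar\chi v_z .
$$
Admissibility of $(v,c_0)$ gives $\kappa|v'|\le\eta|v'|\le2|c_0'|$. Where $\bar\chi'\ne0$, we have $c_0=u|c_0'|$. Therefore
$$
|v_z-v|+|c_z-c_0|\le K\ell v,\qquad|v_z'-v'|\le K\ell|v'|,\qquad|c_z'-c_0'|\le K\ell|c_0'| .
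$$

Define $G_z,H_z$ by (4.2), also for complex $z$. The partial derivative of the first expression in (4.2) with respect to $v$ vanishes at the origin. The chain rule, the bound $v\le\eta$ and Lemma 4.1 now give
$$
|G_z'-G_0'|\le K\ell\,(|c_0'|+v|v'|)\le K\ell\,G_0',\qquad|H_z'-H_0'|\le K\ell|v'|\le K\ell\,H_0' .\tag{6.4}
$$
The differences vanish below $\bar a/(2Q)$. Above that point, $G_0$ and $H_0$ each have mass at most $v(\bar a/(2Q))=2Q/m$. Since $\int G_z'=1$ and $\ell^2/m=1/n$, the Cauchy–Schwarz inequality yields
$$
\Big(\int|G_z'|\Big)^2\le\int\frac{|G_z'|^2}{G_0'}=1+\int\frac{|G_z'-G_0'|^2}{G_0'}\le1+\frac{2QK^2}{n}.
$$
The same bound holds for $H_z$.

The observations are a fixed function of $2n+3h\le3n$ of the variables $Z_t,V_t$. Thus $P_z(E)$ is the integral of a fixed $[0,1]$-valued function against a product of at most $3n$ factors $G_z'$ and $H_z'$. These factors are analytic in $z$ and dominated by (6.4). The integral is therefore analytic, and it is bounded by $\exp(3QK^2)$. $\square$

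**Infinitely many perturbations.** Fix $\eta$ and $\kappa$. Start from the plain pair $v(u)=3/(2u)$, $c=\tfrac32\eta v$, with $u_0$ large.

At step $j$ we have a plain pair, with extremogram $\rho^{(j-1)}$, and a number $L_j\ge1$. Put $Q_j=L_j^{1/\tau}$, or $Q_j=1$ if $\tau=0$. We choose $n_j\in\mathcal N$, then $z_j\in[0,L_j]$, and apply (6.2). Write $\bar m_j=m_{n_j}$, and let $\ell_j,\bar a_j,\bar\chi_j,\bar s_j$ be the corresponding quantities. We take $n_j>n_{j-1}$ so large that Lemma 6.2 applies and, for $j\ge2$,
$$
\frac{\bar a_j}{2Q_j}\ge2\bar a_{j-1},\qquad\ell_jL_j\le\tfrac12\ell_{j-1}L_{j-1},\qquad\frac{6n_{j-1}Q_j}{\bar m_j}\le\frac1j .\tag{6.5}
$$

**Lemma 6.3.** *However the $L_j$ and $z_j$ are chosen, the pairs converge to an admissible pair whose series lies in $\mathcal P_\tau$ and has $\rho\le2\eta$. At sample size $n_j$, this series has the same PA-extremogram as the series produced by step $j$. The two laws of the observations are within $1/j$ in total variation.*

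*Proof.* By (6.5), no step after the $j$-th changes the pair below $\bar a_{j+1}/(2Q_{j+1})$, which is at least $2\bar a_j$. So the limit exists and inherits the derivative bounds. By (6.3), it also inherits the PA-extremogram at $\bar m_j$.

Under both laws, each $Z_t$ and $V_t$ exceeds $\bar a_{j+1}/(2Q_{j+1})$ with probability at most $2Q_{j+1}/\bar m_{j+1}$. The last inequality in (6.5) gives the total variation bound.

For the limit pair, $uv(u)=\frac32\prod_j(1+\ell_jz_j\bar\chi_j(u))$, which increases to a limit of at most $2$. With $\rho=\lim_j\rho^{(j)}\le2\eta$, we have
$$
\frac{c(u)}{v(u)}-\rho=\sum_j\ell_j\bar s_j(u)-\kappa\sum_j\ell_jz_j\,(1-\bar\chi_j(u)).
$$
The first sum has at most one non-zero term. For that term $u\asymp\bar m_j$, so by (4.3) the sum is $o(1)$ and $O(u^{-\tau})$.

In the second sum, let $i$ be the first index with $u<\bar a_i/Q_i$. The sum is at most $2\ell_iL_i$, which tends to zero as $u\to\infty$. If $\tau>0$, then
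$$
2\ell_iL_i\le2K_0(Q_i/\bar m_i)^\tau\le2K_0(2/u)^\tau .
$$
Finally, $\rho_m=c(a_m)/v(a_m)$ and $a_m\asymp m$. By Lemma 4.1 the series is in $\mathcal P_\tau$. $\square$

**Proof of (2a).** Take $\eta=1/8$ and $\kappa=1/10$. By (6.3), the target at step $j$ is
$$
\rho_m=\rho^{(j-1)}\quad\text{for }z\in[0,1],\qquad\rho_m=\rho^{(j-1)}+\ell_jz/10\quad\text{for }z\ge9 .\tag{6.6}
$$

For an integer $L\ge9$, let $Q$ be the associated value defined above. There is $\epsilon_L\in(0,1/L)$ such that every analytic $f$ on $\{|z|<2L\}$ with $|f|\le\Lambda(L,Q)$ satisfies
$$
\sup_{[0,1]}|f-(1-\beta)|\le\epsilon_L\quad\Longrightarrow\quad|f(L)-(1-\beta)|\le1/L .\tag{6.7}
$$
Otherwise Montel's theorem would give an analytic function equal to $1-\beta$ on $[0,1]$ but not at $L$. The number $\epsilon_L$ does not depend on the step.

Set $L_1=9$. At step $j$, once $n_j$ is chosen, there are two cases.

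*Case A: some $z\in[0,L_j]$ has $|P_z(\rho_m\in I_{n_j})-(1-\beta)|>\epsilon_{L_j}$.* Take this $z$ as $z_j$, and put $L_{j+1}=L_j$.

*Case B: there is no such $z$.* Take $z_j=L_j$, and put $L_{j+1}=L_j+1$.

In Case B, consider $f(z)=P_z(\rho^{(j-1)}\in I_{n_j})$. By (6.6), this is the coverage probability for $z\in[0,1]$. So (6.7) shows that under $P_{L_j}$ the interval contains $\rho^{(j-1)}$ with probability at least $1-\beta-1/L_j$. It contains the true value $\rho^{(j-1)}+\ell_jL_j/10$ with at least the same probability. Hence
$$
P_{z_j}\big(|I_{n_j}|\ge\ell_jL_j/10\big)\ge1-2\beta-2/L_j .\tag{6.8}
$$

Now pass to the series of Lemma 6.3. If Case B occurred only finitely often, $L_j$ would eventually equal some fixed $L$. The coverage error at $n_j$ would then be at least $\epsilon_L-1/j$ for all large $j$, contrary to the hypothesis. So Case B occurs infinitely often, and $L_j\to\infty$. For the limit series, (6.8) holds at those steps up to an error of $1/j$. This proves (2a).

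**Proof of (2b).** Take $\kappa=0$ and $L_j=Q_j=1$. Put $\Lambda=\Lambda(1,1)$ and $w=\epsilon/(3\Lambda)$. By Schwarz's lemma,
$$
|P_w(E)-P_0(E)|\le\Lambda w=\epsilon/3
$$
for every event $E$ as in Lemma 6.2. Since $\Lambda$ does not depend on $\eta$, we may now choose $\eta$ with $M\sqrt{2\eta}<w/10$.

At step $j$, if the coverage is below $1-\beta-\epsilon/3$ for some $z\in\{0,w\}$, take that $z$ as $z_j$. By Lemma 6.3 and the hypothesis, this happens only finitely often. Otherwise take $z_j=0$. The targets at $z=0$ and $z=w$ differ by $\ell_jw/10$. Under $P_0$ the interval contains both with probability at least $1-2\beta-\epsilon$. The limit series has $\sigma^2\le\rho\le2\eta$, so (2b) follows from Lemma 6.3.

**Proof of (2c).** Suppose that such $\hat F_n$ exist, and form the basic interval from their $\beta/2$- and $(1-\beta/2)$-quantiles. Fix a series in $\mathcal P_\tau$ and a subsequence along which $g_n\to g$. By Proposition 3.2, $T_n$ converges to a law with a positive density. The quantiles of $\hat F_n$ then converge in probability to those of this law. Hence the intervals have coverage tending to $1-\beta$ and length $O_P(k^{-1/2})$ for every series in $\mathcal P_\tau$. This contradicts (2a). $\square$

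### 6.4. Proof of Theorem 3.4

We use a one-dimensional form of the principle that a Lipschitz function is nearly affine at most locations and scales; see Dorronsoro [6].

Put $f(\theta)=C'(e^{-\theta})$ for $\theta>0$ and $f=0$ elsewhere, so that $0\le f\le2$. Let $A_\ell f(\theta)=\int_0^1f(\theta-\ell t)\,dt$. With $\ell=k^{-1/2}$,
$$
g_n(x)=\ell^{-1}\int_0^{\log(1+x\ell)}f(\log m-y)\,e^y\,dy=x\,A_{x\ell}f(\log m)+O(\ell).
$$
For $x\ne0$ define
$$
\Delta_x(\lambda,y)=(A_{x\ell}-A_\ell)f(\lambda y),\qquad\text{where now }\ell=e^{-(1-\lambda)y/2}.
$$
For $m=n^\lambda$ we then have $g_n(x)-xg_n(1)=x\,\Delta_x(\lambda,\log n)+o(1)$.

The Fourier multiplier of $A_\ell$ is $\phi(\ell\xi)$, where $\phi(\xi)=\int_0^1e^{-it\xi}dt$. Since $\phi(\xi)=1+O(|\xi|)$ near zero and $\phi(\xi)=O(1/|\xi|)$ at infinity,
$$
K_x=\int_0^\infty|\phi(x\xi)-\phi(\xi)|^2\,\frac{d\xi}{\xi}<\infty .
$$
Plancherel's theorem, applied to $f1_{(0,D+|x|)}$, gives for $D>0$
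$$
\int_0^1\!\int_0^D|(A_{x\ell}-A_\ell)f(\theta)|^2\,d\theta\,\frac{d\ell}{\ell}\le4K_x(D+|x|).
$$
The map $(\lambda,y)\mapsto(\theta,\log(1/\ell))=(\lambda y,(1-\lambda)y/2)$ is injective, with Jacobian $y/2$. Therefore
$$
\int_0^1\!\int_0^D\Delta_x(\lambda,y)^2\,y\,dy\,d\lambda\le8K_x(D+|x|).
$$
On $[D/2,D]$ we have $1/y\le4y/D^2$. Summing over $D=2,4,8,\dots$ shows that
$$
\int_0^1\!\int_1^\infty\Delta_x(\lambda,y)^2\,\frac{dy}{y}\,d\lambda<\infty .
$$
For almost every $\lambda$, the inner integral is finite for all rational $x\ne0$. Fix such a $\lambda$. By Kronecker's lemma, $\int_1^D\Delta_x(\lambda,y)^2dy=o(D)$.

The function $A_\ell f(\theta)$ is $(2/|\ell|)$-Lipschitz in $\theta$ and 2-Lipschitz in $\log|\ell|$. So $\Delta_x(\lambda,\cdot)$ varies by $O(n^{-1/2})$ on $[\log n,\log(n+1)]$. It follows that
$$
\sum_{n\le N}\Delta_x(\lambda,\log n)^2/n=o(\log N).
$$

Enumerate the non-zero rationals as $(x_i)$. The bounded non-negative sequence $\sum_i2^{-i}\Delta_{x_i}(\lambda,\log n)^2$ has logarithmic mean zero. Hence it tends to zero along a set $S$ of logarithmic density one. This gives (3.2) along $S$ for rational $x$, and the Lipschitz bound extends it to all $x$. Theorem 3.3 completes the proof. $\square$

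### 6.5. Proof of Theorem 5.1

The proof of Lemma 6.1 applies to indicators of $(X_t,Y_{t+h})$ that vanish unless a specified coordinate exceeds $a_m/2$. Apply it to the positive and negative parts of the changes in the three indicators when the two levels move to $\pi_n(x)$ and $\pi_n(y)$. This gives the analog of (6.1), with the limit in (5.1) in place of $g_n(x)$. It holds locally uniformly by coordinatewise monotonicity.

The sandwich argument for each quantile then gives $T_n\xrightarrow{d}T=\min_\pm S_\pm$. Jointly with this, the conditional law of $\sqrt k(\hat\rho^*-\rho_m)$ converges to that of $\min_\pm(S_\pm+S_\pm')$ given $S=(S_+,S_-)$, where $S'$ is an independent copy of $S$. These laws are continuous. By symmetry of $S'$,
$$
\Pi_n:=P^*(\hat\rho^*\ge\rho_m)\xrightarrow{d}\Pi=F_S(S_+,S_-),
$$
where $F_S$ is the joint distribution function of $S$. The percentile band lies below $\rho_m$ if $\Pi_n<\delta$, and only if $\Pi_n\le\delta$. It lies above $\rho_m$ only if $\Pi_n\ge1-\delta$.

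**The bounds in (2).** Put $D_X=W_J-\rho W_X$ and $D_Y=W_J-\rho W_Y$. Both $S_\pm$ are convex combinations of these two variables. Suppose that $(Y_t)$ has vanishing extremogram; the other case is symmetric.

By (3.1), $\Sigma_{JJ}=\Sigma_{JY}=\rho$ and $\Sigma_{JX}\le\Sigma_{XY}$. Given $X_0>a_m$, exceedances of $Y$ at distinct times are asymptotically disjoint events. So
$$
\Sigma_{XY}=\sum_j\lim_{m\to\infty}P(Y_j>a_m\mid X_0>a_m)\le1 .
$$
Consequently,
$$
\operatorname{cov}(D_X,D_Y)=\rho-\rho^2-\rho\Sigma_{JX}+\rho^2\Sigma_{XY}\ge\rho(1-\rho)(1-\Sigma_{XY})\ge0 .
$$

Thus $S_+$ and $S_-$ have correlation $r\ge0$. Standardize them, which does not change $\Pi$. If $r=1$, then $\Pi$ is uniform. If $r<1$, then
$$
F_S(x,y)=\int_{-\infty}^x\Phi\Big(\frac{y-rt}{\sqrt{1-r^2}}\Big)\,d\Phi(t)\ \ge\ \Phi(x)\,\Phi\Big(\frac{y-rx}{\sqrt{1-r^2}}\Big),
$$
with equality when $r=0$. So $\Pi$ is at least a product of two independent uniform variables. This step is an instance of the ordering studied in [3]. It follows that
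$$
P(\Pi\le\delta)\le\delta\,(1+\log(1/\delta)),
$$
with equality, and no atom at $\delta$, when $r=0$. Also $\Pi\le\Phi(S_+)$, so $P(\Pi\ge1-\delta)\le\delta$. The portmanteau theorem gives the two bounds.

**Part (1) and attainment in (2).** Let $h=0$; other lags follow by shifting the second series. Let $Z_t,Z_t',Z_t''$, $t\in\mathbb Z$, be iid with distribution function $\exp(-1/(3x))$. Put
$$
X_t=\max(Z_t,Z_t',Z_{t-1}'),\qquad Y_t=\max(Z_t,Z_t',Z_{t-1}),\qquad\tilde Y_t=\max(Z_t,Z_t',Z_t'').
$$
Both $(X_t,Y_t)$ and $(X_t,\tilde Y_t)$ are 1-dependent and max-stable, so (M) and (B) hold. For both,
$$
C(v,v')=v+v'-1+(1-v)(1-v')\,(1-\min(v,v'))^{-2/3}.
$$
On $[0,2/m]^2$ this differs from $\frac23\min(v,v')$ by a function with Lipschitz constant $O(1/m)$. Hence (5.1) holds for every $(m_n)$, with $\rho=\rho_-=2/3$ and $\rho_+=0$. In particular, $(S_-,S_+)=(D_X,D_Y)$.

Each type of large shock has weight $1/3$ in (3.1). Its contribution to $(D_X,D_Y)$ is as follows.

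| Shock | Series $(X_t,Y_t)$ | Series $(X_t,\tilde Y_t)$ |
|---|---|---|
| $Z$ | $(1/3,\,-1/3)$ | $(1/3,\,1/3)$ |
| $Z'$ | $(-1/3,\,1/3)$ | $(-1/3,\,1/3)$ |
| $Z''$ | $(0,\,0)$ | $(0,\,-2/3)$ |

In both cases $D_X$ and $D_Y$ have positive variance. For $(X_t,Y_t)$ we get $D_Y=-D_X$, so $\Pi=0$ a.s. The percentile band lies below $\rho_m$ with probability tending to one, which proves (1). For $(X_t,\tilde Y_t)$, the second component is iid and $r=0$. So the bound in (2) is attained.

**Part (3).** The limiting probability that the basic band misses is at most $P(\Pi'\le\delta)+P(\Pi'\ge1-\delta)$, where
$$
\Pi'=P\big(\min_\pm(S_\pm+S_\pm')\le2T\mid S\big).
$$
Keeping only the index at which $T$ is attained shows that $\Pi'\ge\min_\pm\Phi(S_\pm/\sqrt{\operatorname{var}S_\pm})$. Hence $P(\Pi'\le\delta)\le2\delta$.

Moreover, $\min_\pm(S_\pm+S'_\pm)\ge T+\min_\pm S'_\pm$. So $\Pi'\le F_T(T)$, where $F_T$ is the continuous distribution function of $T$. Since $F_T(T)$ is uniform, $P(\Pi'\ge1-\delta)\le\delta$. $\square$
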